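# On Polymorphic Constraint-Based Lambek Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörre and Manandhar layer the Lambek calculus over a base logic, so that a functor accepts any argument that entails its requirement. Their grammars are context-free for every base logic. We ask what happens when lexical types contain variables for base formulae. Our base logic is their conjunctive feature logic with structure sharing, and variables range over all closed terms, including inconsistent ones. If feature structures may be cyclic, the grammars generate exactly the recursively enumerable languages without the empty word. If feature structures are acyclic, they generate exactly those of these languages that are decidable in time bounded by a tower of exponentials of linear height. Whether a sequent has a derivable instance is undecidable in the first case and TOWER-complete in the second, with or without associativity and permutation.

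## 1 Background

In the calculi of Dörre and Manandhar [3], basic types are formulae of a base logic and axioms are entailments between them. Arguments are thus bound by subsumption rather than unification. Using Pentus' theorem [12], they show that the resulting grammars are context-free, however strong the base logic is.

Such a grammar has no variables with which to pass information from an argument to a result. Footnote 4 of [3] considers adding them. It abandons the idea because the obvious proof procedure depends on the order of rule applications and the semantics is unclear. We take up the question that this leaves: *which languages do subsumption-based Lambek grammars generate when they have such variables?*

The answer depends sharply on the base logic. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and put

$$\mathsf{LT}=\bigcup_{c\ge1}\mathrm{DTIME}(\mathrm{tow}(cn)).$$

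Disregarding the empty word, we obtain the following.

| Variables range over | Languages generated |
|---|---|
| propositional $\wedge,\vee$-formulae | only context-free ones |
| feature terms, acyclic structures | exactly $\mathsf{LT}$ |
| satisfiable feature terms, acyclic structures | exactly the r.e. ones |
| feature terms, arbitrary structures | exactly the r.e. ones |

The second line is the main result, and it differs from both neighbouring lines of research. When variables are bound by unification, as in fibred systems [2] or first-order linear logic grammars, recognition lies in NP (see Moot [11] for recent bounds on the latter). Subsumption constraints, on the other hand, are known for undecidability. Dörre and Rounds [4] proved this for finite, possibly cyclic feature structures. Semi-unification is undecidable even for finite terms [8], and is in fact r.e.-complete [5]. Those problems ask for consistent values. We find that admitting the inconsistent term makes the acyclic problem decidable, though not elementary.

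Several of our tools are borrowed. Generalisation and its well-foundedness go back to Plotkin [13] and Reynolds [15]. Marriott, Naish and Lassez [10] iterate it to a fixed point for logic programs, and our decision procedure adapts their idea. We know of no earlier non-elementary lower bound for such iterations. Spreading the equations of a word problem over a graph by subsumption is an idea of [4]. We code machines as Post [14] did, and we use ever longer yardsticks in the manner of Stockmeyer [18].

Section 2 motivates the variables, and Section 3 gives their proof theory and semantics. Section 4 contains the main theorems. Section 5 examines which assumptions they depend on and proves the first and third lines of the table.

## 2 Coordinating Unlike Conjuncts

A conjunction should combine two phrases meeting a description $X$ into a phrase meeting $X$. This suggests the type $(X\backslash X)/X$. Consider

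(1) Kim fed [ the dog ] and [ the cats ].

The conjuncts have types $cat{:}np\ \&\ num{:}sg$ and $cat{:}np\ \&\ num{:}pl$. The procedure tried in [3] binds $X$ to whichever conjunct is checked first. In (1) the other conjunct then fails, so even a search through all orders does not help. Yet the instance $X=cat{:}np$ gives a correct derivation.

We therefore let a lexical entry stand for all its instances. Each axiom of a derivation becomes an inequality between descriptions, and a variable should receive the *generalisation* of everything required to entail it. In (1) this takes two steps. Hypothetical reasoning, however, can link two parts of the same lexical entry. A variable then occurs on both sides of an inequality, and generalisation has to be iterated.

## 3 Lambek calculi with description variables

### 3.1 Syntax and semantics

We recall the setting of [3]. Write $\le$ for entailment in the base logic. Types are built from base formulae with $/$ and $\backslash$. The calculus $\mathsf L$ has the axioms $\phi\Rightarrow\psi$ for $\phi\le\psi$, the usual left and right rules for the slashes, and Cut. Antecedents are nonempty. The variants $\mathsf{NL}$, $\mathsf{LP}$ and $\mathsf{NLP}$ drop associativity, add permutation, or do both. Cut is eliminable in all four.

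A string model interprets types as subsets of a semigroup. The slashes denote residuals, and $[\![\phi]\!]\subseteq[\![\psi]\!]$ whenever $\phi\le\psi$.

**Definition 1** A *schematic term* is a base formula in which *description variables* $X,Y,\ldots$ may occur as subformulae. Type and sequent *schemes* are built from schematic terms. An *instance* results from uniformly substituting base formulae for all description variables. A sequent scheme is *solvable* if it has a derivable instance.

A *system* is a finite set of constraints $r\le t$ between schematic terms. A *solution* is a substitution that makes all of them true.

**Definition 2** A *polymorphic grammar* assigns to each letter $a$ of a finite alphabet a finite set $\alpha(a)$ of type schemes, and has a goal type $S$ without description variables. It generates $a_1\ldots a_n$ ($n\geq 1$) if $B_1\ldots B_n\Rightarrow S$ is derivable in $\mathsf L$, where each $B_j$ is some instance of a member of $\alpha(a_j)$.

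Different occurrences of a letter are instantiated independently. In a string model, we let a type scheme denote the intersection of the denotations of its instances.

### 3.2 Soundness and completeness

This reading removes the semantic difficulty. A similar restriction of quantifiers to definable sets is used by Emms [6].

**Proposition 3** *Let $A_1,\ldots,A_n$ be type schemes and $S$ a type. Then $[\![A_1]\!]\cdots[\![A_n]\!]\subseteq[\![S]\!]$ in all string models iff $B_1\ldots B_n\Rightarrow S$ is derivable in $\mathsf L$ for some instances $B_j$ of $A_j$.*

PROOF. From right to left this is soundness. For the converse we adapt the canonical model of [3]. Take the semigroup of nonempty sequences of schemes. For a type $B$, let $[\![B]\!]$ contain the sequences whose members can be instantiated, independently, so as to derive $B$.

Cut gives the subtyping condition and $[\![A/B]\!][\![B]\!]\subseteq[\![A]\!]$. If $U[\![B]\!]\subseteq[\![A]\!]$, then $UB\in[\![A]\!]$. As $B$ is its own only instance, the right rule gives $U\in[\![A/B]\!]$. The other slash is symmetric, so we have a model. The one-element sequence $A_j$ belongs to the denotation of every instance of $A_j$. Hence $A_1\ldots A_n\in[\![S]\!]$. □

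### 3.3 Two properties of derivations

**Lemma 4** *For each of the four calculi, a sequent scheme of size $n$ yields in time $2^{n^{O(1)}}$ a list of systems of size $O(n)$, such that the scheme is solvable iff one of the systems is.*

PROOF. Substitution does not change the slashes. Enumerate the cut-free derivations of the scheme, allowing any pair of schematic terms as an axiom. Each rule removes one slash, and each occurrence of a term ends in exactly one axiom. The axioms of each derivation form one system. □

The *top* of a basic type is that type, and it has no *arguments*. The types $A/B$ and $B\backslash A$ have the top of $A$, and their arguments are $B$ and the arguments of $A$. The next lemma is standard (cf. [9, §5]).

**Lemma 5** *Let $\Pi\Rightarrow\phi$ be derivable in $\mathsf L$ or $\mathsf{LP}$, with $\phi$ basic. Then some member of $\Pi$, the* head*, has a top entailing $\phi$, and the other members split into nonempty groups, one deriving each argument of the head. In $\mathsf L$ the groups are segments, placed around the head as its slashes prescribe.*

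PROOF. Use induction on a cut-free derivation. Axioms are immediate. Otherwise the last rule is a left rule, say with premises $V\Rightarrow B$ and $U[A]\Rightarrow\phi$. If $A$ is the head of the second premise, the new slash type is the head and $V$ is a new group. If not, apply the same rule inside the group containing $A$. □

In particular, a basic type can be the head only if it is the whole antecedent. We also use that the right rules are invertible, by Cut.

## 4 Polymorphism over feature logic

We use the feature terms of [3], over infinitely many features $f$ and atoms $a$:

$$\phi,\psi\ \longrightarrow\ x\mid a\mid\top\mid\bot\mid f{:}\phi\mid\exists x\,\phi\mid\phi\ \&\ \psi .$$

A *feature algebra* contains the atoms as distinct elements and interprets features as partial functions, undefined on atoms. Write $d.u$ for the element reached from $d$ along the path $u$. The term $f{:}\phi$ holds at $d$ if $d.f$ exists and satisfies $\phi$. An atom or a node variable $x$ holds only at the element it names. An algebra is *acyclic* if $d.u=d$ only for empty $u$.

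The base formulae are the closed terms. Entailment is taken over all algebras in the logic $\mathsf{FL}$, and over acyclic algebras (as in [7]) in the logic $\mathsf{AFL}$.

Abbreviate $\exists x(u{:}x\ \&\ v{:}x)$ by $u\doteq v$, and call the terms $u\doteq v$ and $u{:}a$ *facts*. We use the following standard consequences of the normal form for feature constraints [17].

- Homomorphisms preserve the truth of closed terms.
- A term $\phi$ satisfiable in $\mathsf{FL}$ is equivalent to a finite conjunction of facts. It has a finite rooted *graph* $G_\phi$, computable in polynomial time, such that $\phi$ holds at $d$ iff some homomorphism sends the root of $G_\phi$ to $d$.
- Every finite feature graph whose nodes are reachable from its root is the graph of a term.

Hence $\phi$ is satisfiable in $\mathsf{AFL}$ iff $G_\phi$ exists and is acyclic. In either logic, a satisfiable $\phi$ entails just the terms true at the root of $G_\phi$.

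Recall that TOWER consists of the problems decidable in time $\mathrm{tow}(e(n))$ for some elementary function $e$. Completeness refers to elementary many-one reductions [16].

**Theorem 6 (Generative capacity)** *Let $R$ be a language without the empty word.*

1. *$R$ is generated by a polymorphic grammar over $\mathsf{AFL}$ iff $R\in\mathsf{LT}$.*
2. *$R$ is generated by a polymorphic grammar over $\mathsf{FL}$ iff $R$ is recursively enumerable.*

*In both cases two schemes per letter suffice.*

**Theorem 7 (Complexity)** *Solvability of systems is* TOWER*-complete over $\mathsf{AFL}$ and r.e.-complete over $\mathsf{FL}$. The same holds for sequent schemes in each of $\mathsf L$, $\mathsf{NL}$, $\mathsf{LP}$ and $\mathsf{NLP}$.*

### 4.1 Solving by generalisation

Any two terms have a least upper bound $\phi\sqcup\psi$. If one is unsatisfiable, it is the other. Otherwise its graph is the reachable part of $G_\phi\times G_\psi$, with $(a,a)$ read as the atom $a$. The facts of this graph are exactly those common to $\phi$ and $\psi$.

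If $\phi$ is satisfiable and $\phi\le u{:}\top$, let $\phi.u$ describe the subgraph of $G_\phi$ at $u$. Then $\phi\le u{:}\psi$ iff $\phi.u\le\psi$.

For a schematic term $t$, let $t^\top$ result from replacing all description variables by $\top$. Record an occurrence of $X$ in $t$ as $(u,X)$, where $u$ lists the features above it. Since features are functional and substituted terms are closed,

$$t\sigma\ \text{ is equivalent to }\ t^\top\ \&\ \bigwedge_{(u,X)\text{ in }t}u{:}\sigma(X).$$

The procedure starts with $\sigma(X)=\bot$ for all $X$. While some constraint $r\le t$ is violated, so that $r\sigma$ is satisfiable, it does the following.

- If $r\sigma\not\le t^\top$, it fails.
- Otherwise it picks an occurrence $(u,X)$ in $t$ with $r\sigma\not\le u{:}\sigma(X)$, and replaces $\sigma(X)$ by $\sigma(X)\sqcup(r\sigma).u$.

**Lemma 8** *In both logics, the procedure fails only on unsolvable systems, and if it succeeds it returns the least solution. Over $\mathsf{AFL}$ it stops in time $\mathrm{tow}(3n+O(1))$ on systems of size $n$, whatever choices it makes.*

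PROOF. Let $\tau$ be a solution. We show that $\sigma\le\tau$ holds pointwise throughout. If it holds before a step, then $r\sigma\le r\tau\le t\tau$. So the step does not fail, and $(r\sigma).u\le\tau(X)$. This preserves the invariant and proves the first claim.

Now work in $\mathsf{AFL}$ and let $n\ge4$. The *height* of a satisfiable term is the length of the longest path in its graph. Only features of the system are ever used, so a value of height at most $h$ has at most $n^{h+1}$ paths from its root.

Suppose all satisfiable values have height at most $h$, where $h\ge n$. Updating a satisfiable value removes facts and cannot increase its height. The first update of a variable assigns it a subgraph of $G_{r\sigma}$. That graph arises by identifying nodes in $G_{r^\top}$ and at most $n$ copies of current values. Counting nodes, its height is at most $n+n^{h+2}\le 2^{2^h}$.

There are at most $n$ first updates. Starting from $h=\mathrm{tow}(n)$, all heights therefore stay at most $H=\mathrm{tow}(3n)$. Put $p=n^{H+1}$. A satisfiable value has at most $p^2+p$ facts, and every later update removes at least one. So the number of steps and the cost of each are polynomial in $p$. □

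### 4.2 Computing with constraints

Fix a deterministic Turing machine $M$ with one tape, infinite to the right, and blank symbol $\beta$. It starts in state $q_0$ on the first cell. It accepts by erasing its tape, returning to the first cell and entering a state $q_f$ without moves. Let $\Delta$ consist of its states, its tape symbols and an end marker $\triangleleft$. We use

$$\Gamma=\Delta\ \uplus\ \{0,1,\mathsf s,\mathsf e,\square\}$$

as a set of features. The features $\mathsf o,\mathsf v,\mathsf y,\mathsf i$ used below lie outside $\Gamma$.

A *$\Gamma$-algebra* is a set of nodes on which the features in $\Gamma$ are total, with the atoms adjoined as isolated elements. The *line* has nodes $0,1,2,\ldots$, root $0$, and $k.f=k+1$ for all $f\in\Gamma$. The *loop* has a single node. Let $\mathcal B$ be the line when we work in $\mathsf{AFL}$, and the loop when we work in $\mathsf{FL}$. A term is *safe* if it holds at the root of $\mathcal B$. Safe terms are satisfiable, and their consequences are safe.

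Our yardsticks are

$$\lambda_N=\bigwedge\{u\doteq v\mid u,v\in\Gamma^*,\ |u|=|v|\le N\},\qquad \omega=\bigwedge_{f\in\Gamma}f\doteq\varepsilon .$$

Every $\lambda_N$ is safe. In $\mathsf{FL}$, the term $\omega$ is safe and entails all $\lambda_N$. In $\mathsf{AFL}$ it is inconsistent, and long yardsticks have to be built.

Let $E$ be a finite set of length-preserving equations between words over $\Gamma$, and $\equiv_E$ the congruence it generates. A $\Gamma$-algebra *obeys* $E$ if $d.p=d.p'$ for all nodes $d$ and all equations $p=p'$ in $E$. Define

$$\chi_{E,N}=\bigwedge\{u\doteq v\mid u\equiv_E v,\ |u|\le N\},$$

$$F_E(X)=\bigwedge_{(p=p')\in E}p\doteq p'\ \ \&\ \bigwedge_{f\in\Gamma}f{:}X,$$

$$\mathrm{Thue}_E(Y,X)=\{\,Y\le X,\ \ F_E(X)\le X\,\}.$$

Given a safe yardstick $Y$, this system lets $X$ contain all consequences of $E$ up to the length of $Y$, and no false ones.

**Lemma 9** *In both logics:*

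*(a) If $\phi\le\lambda_N$, then $\mathrm{Thue}_E(\phi,\chi_{E,N})$ holds.*

*(b) If $\phi$ is safe and $\mathrm{Thue}_E(\phi,\xi)$ holds, then $\xi$ is true at every node of every $\Gamma$-algebra obeying $E$.*

(Lemmas 9–11 are proved in the appendix.)

A graph of height $N$ can have exponentially many nodes. The next system arranges that three equations at its root string exponentially many of them into a single path. It implements a binary counter, with $\mathsf s$ as successor and $\square$ as padding. Let $E_c$ consist of

$$0\,\mathsf s=\square\,1,\qquad 1\,\mathsf s=\mathsf s\,0,\qquad b\,\square\,b'=\square\,b\,b',\qquad \mathsf e\,f=\mathsf s\,\mathsf e$$

for $b,b'\in\{0,1\}$ and $f\in\Gamma$. With an auxiliary variable $X$, put

$$\rho_c=(\mathsf s\doteq0)\ \&\ (\square0\doteq0)\ \&\ (\square1\doteq1),$$

$$\mathrm{Exp}(Y,Y')=\mathrm{Thue}_{E_c}(Y,X)\cup\{\,\rho_c\ \&\ X\le\mathsf e{:}Y'\,\}.$$

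**Lemma 10** *In $\mathsf{AFL}$:*

*(a) $\mathrm{Exp}(\lambda_N,\lambda_{N'})$ is solvable for $N\ge2$ and $N'=2^{N-1}-1$.*

*(b) If $\phi$ is safe and $\mathrm{Exp}(\phi,\phi')$ is solvable, then $\phi'$ is safe.*

We turn to the machine. Let $E_T$ contain $qa=a'q'$ for each move of $M$ that reads $a$ in state $q$, writes $a'$ and goes right into state $q'$. For such a move to the left, let it contain $bqa=q'ba'$ for every tape symbol $b$. Put

$$E_M=E_T\cup\{\beta\triangleleft=\square\triangleleft\}\cup\{a\square b=\square ab\mid a,b\in\Delta\},\qquad \rho_M=\bigwedge_{a\in\Delta}\square a\doteq a .$$

The input is recorded letter by letter:

$$J_a(I)=a{:}I\ \&\ (a\,\mathsf o\doteq\mathsf o),\qquad \iota_\varepsilon=(\mathsf o\doteq\triangleleft),\qquad \iota_{wa}=J_a(\iota_w).$$

Write $\tilde w$ for the reversal of $w$. By induction, $\iota_w$ is equivalent to the conjunction of the facts $u\,\mathsf o\doteq\tilde w\triangleleft$ for all prefixes $u$ of $\tilde w$. It is satisfiable in both logics. With an auxiliary variable $Z$, put

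$$\mathrm{Run}(Y,I)=\mathrm{Thue}_{E_M}(Y,Z)\cup\{\,\rho_M\ \&\ Z\ \&\ q_0{:}I\ \le\ (q_0\,\mathsf o\doteq q_f\triangleleft)\,\}.$$

**Lemma 11** *In both logics:*

*(a) If $M$ accepts $\tilde w$ within $m\ge|w|$ cells and $\phi\le\lambda_{m+2}$, then $\mathrm{Run}(\phi,\iota_w)$ is solvable.*

*(b) If $\phi$ is safe, $\iota_w\le\psi$ and $\mathrm{Run}(\phi,\psi)$ is solvable, then $M$ accepts $\tilde w$.*

Now let $R$ be a language without the empty word, and let $M$ accept the reversals of its words. We treat two cases together.

- Over $\mathsf{AFL}$, assume $R\in\mathsf{LT}$. Choose $M$ and $c\ge1$ so that $\mathrm{tow}(cn)$ cells suffice on inputs of length $n\ge1$. Put $\eta=\lambda_4$.
- Over $\mathsf{FL}$, assume that $R$ is r.e. Put $c=0$ and $\eta=\omega$.

Let $\mathrm{Grow}$ be the union of the systems $\mathrm{Exp}(Y_l,Y_{l+1})$ for $0\le l<c$, with distinct auxiliary variables. Put $\pi(r,t)=\mathsf y{:}r\ \&\ \mathsf i{:}t$.

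For $w=a_1\ldots a_n$ with $n\ge1$, give each position $j$ its own copy of all variables, marked by a superscript. The system $\mathcal C_w$ consists of

1. a copy of $\mathrm{Grow}$ for each position;
2. the *links* $\pi(\eta,\iota_\varepsilon)\le\pi(Y_0^1,I^1)$ and $\pi(Y_c^j,J_{a_j}(I^j))\le\pi(Y_0^{j+1},I^{j+1})$ for $1\le j<n$;
3. $\mathrm{Run}(Y_c^n,J_{a_n}(I^n))$.

**Lemma 12** *$\mathcal C_w$ is solvable iff $w\in R$.*

PROOF. Let $w\in R$, and set $I^j=\iota_{a_1\ldots a_{j-1}}$. Over $\mathsf{FL}$, set every $Y_0^j$ to $\omega$ and use Lemma 11(a). Over $\mathsf{AFL}$, let $N_0=4$ and $N_{k+1}=2^{N_k-1}-1$. Induction gives $N_k\ge\mathrm{tow}(k)+3$. Set $Y_l^j=\lambda_{N_{c(j-1)+l}}$ and use Lemmas 10(a) and 11(a). In both cases the two sides of each link are identical.

Conversely, take a solution. If $\phi$ and $\psi$ are satisfiable, then $\pi(\phi,\psi)\le\pi(\phi',\psi')$ implies $\phi\le\phi'$ and $\psi\le\psi'$. To see this, place $G_\phi$ and $G_\psi$ side by side under a new root. This observation and Lemma 10(b) show, by induction on $j$, that all $Y_l^j$ have safe values and that $\iota_{a_1\ldots a_{j-1}}$ entails the value of $I^j$. Lemma 11(b) now gives $w\in R$. □

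### 4.3 From constraints to grammars

It remains to make a derivation impose exactly these constraints. Since an inconsistent term matches every basic type, we protect the schematic terms with three distinct atoms $\mathsf g,\mathsf h,\mathsf k$. For a constraint $r\le t$, define

$$K_{r\le t}(B)=\big(\mathsf k/(\mathsf v{:}r)\big)\,\big/\,\big(B\backslash(\mathsf k/(\mathsf v{:}t))\big).$$

For a system $\mathcal C$, let $K_{\mathcal C}(B)$ result from applying these operators to $B$ in turn, one for each constraint.

**Lemma 13** *Let $\mathcal C$, $B$ and $\Pi$ contain no description variables, and let all members of $\Pi$ have top $\mathsf g$ or $\mathsf h$. In $\mathsf L$ and in $\mathsf{LP}$, the sequent $\Pi\Rightarrow K_{\mathcal C}(B)$ is derivable iff $\mathcal C$ holds and $\Pi\Rightarrow B$ is derivable. The direction from right to left also holds in $\mathsf{NL}$.*

PROOF. It suffices to treat one constraint $\phi\le\psi$. By invertibility, the sequent is equivalent to

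$$\Pi,\ \ B\backslash(\mathsf k/(\mathsf v{:}\psi)),\ \ \mathsf v{:}\phi\ \Rightarrow\ \mathsf k,$$

bracketed to the left. Two left rules derive this from $\Pi\Rightarrow B$ and $\mathsf v{:}\phi\Rightarrow\mathsf v{:}\psi$.

Conversely, apply Lemma 5. The head is not in $\Pi$, because of its top. It is not the basic type $\mathsf v{:}\phi$ either, so it is the middle formula. Apply Lemma 5 again to the group deriving $\mathsf v{:}\psi$. Atoms have no features, so neither $\mathsf g$ nor $\mathsf h$ entails $\mathsf v{:}\psi$. The head of this group is therefore $\mathsf v{:}\phi$, which must be the whole group. Thus $\mathsf v{:}\phi\le\mathsf v{:}\psi$, whence $\phi\le\psi$. The remaining group is $\Pi$, and it derives $B$. □

**Proof of Theorem 6.** For a fixed grammar, a word of length $n$ gives exponentially many sequent schemes of size $O(n)$, after renaming variables apart. Over $\mathsf{AFL}$, Lemmas 4 and 8 place the language in $\mathsf{LT}$. Over $\mathsf{FL}$ we can enumerate instances and derivations.

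For the converse, take $R$, $c$ and $\eta$ as in Section 4.2, and put $P(r,t)=\mathsf g/\pi(r,t)$. Assign to each letter $a$ the schemes

$$A_a=P(Y_0,I)\,\big/\,K_{\mathrm{Grow}}\big(P(Y_c,J_a(I))\big),$$

$$A'_a=P(Y_0,I)\,\big/\,K_{\mathrm{Grow}\,\cup\,\mathrm{Run}(Y_c,J_a(I))}(\mathsf h).$$

Let $S=P(\eta,\iota_\varepsilon)/\mathsf h$.

Choose instances $B_1,\ldots,B_n$ for the letters of $w$. Write $\Pi_j$ for $B_j,\ldots,B_n,\mathsf h$, so that $\Pi_{n+1}=\mathsf h$. The sequent $B_1\ldots B_n\Rightarrow S$ is equivalent to $\Pi_1\Rightarrow P(\eta,\iota_\varepsilon)$. We make two observations.

(i) $\Pi_j\Rightarrow\mathsf h$ is derivable iff $j=n+1$, since the head must be $\mathsf h$ itself.

(ii) $\Pi_j\Rightarrow P(\phi,\psi)$ is derivable iff $j\le n$ and, writing $B_j=P(\phi',\psi')/C$, we have $\pi(\phi,\psi)\le\pi(\phi',\psi')$ and $\Pi_{j+1}\Rightarrow C$ is derivable.

For (ii), consider the equivalent sequent $\Pi_j,\pi(\phi,\psi)\Rightarrow\mathsf g$. The stated conditions yield it by two left rules. Conversely, its head cannot be basic, so it is one of the $B$'s. These have no left arguments, so the head is $B_j$. As in Lemma 13, the group deriving $\pi(\phi',\psi')$ is $\pi(\phi,\psi)$ alone. The other group is $\Pi_{j+1}$.

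Now apply (ii) and Lemma 13 for $j=1,2,\ldots$ in turn. By (i), a primed scheme can only stand last. By (ii), an unprimed scheme cannot. The conditions collected on the way are exactly the links, the copies of $\mathrm{Grow}$ and the final $\mathrm{Run}$. So $w$ is generated iff $\mathcal C_w$ is solvable, and Lemma 12 applies. □

**Proof of Theorem 7.** The upper bounds follow from Lemmas 4 and 8 over $\mathsf{AFL}$, and from enumeration over $\mathsf{FL}$. Every problem in TOWER reduces by elementary padding to a language in $\mathsf{LT}$ without the empty word. So Lemma 12 gives both lower bounds for systems.

Each of the four calculi lies between $\mathsf{NL}$ and $\mathsf{LP}$. By Lemma 13, the scheme $\mathsf h\Rightarrow K_{\mathcal C}(\mathsf h)$ is therefore solvable in any of them iff $\mathcal C$ is. □

## 5 Discussion

*Hypothetical reasoning.* Call a grammar *first-order* if its goal and all arguments of its lexical schemes are basic. Without description variables, this restriction costs no generative power, since first-order grammars already give all context-free languages without the empty word. With variables it does, by Theorem 6, the time hierarchy theorem and the following bound.

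**Proposition 14** *Over both $\mathsf{AFL}$ and $\mathsf{FL}$, the language of a first-order polymorphic grammar is decidable in time $2^{2^{O(n)}}$.*

PROOF. By Lemma 5, a derivation amounts to a dependency tree on the words. The top of each dependent must entail an argument of its governor, and the top of the root must entail $S$. Try all trees and lexical choices, running the procedure of Section 4.1 from the leaves upwards.

When a word is reached, the values at its dependents are final. So each variable occurrence in its arguments causes at most one update. If the dependents' tops have at most $m\geq 1$ nodes, the top of the word has at most $k+km^k$ nodes, where $k$ depends only on the grammar. There are at most $n$ levels. □

*The inconsistent term.* One might prefer to forbid unsatisfiable values. This destroys decidability, because a variable can then supply an arbitrarily long yardstick by itself.

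**Proposition 15** *If description variables range over satisfiable terms only, polymorphic grammars over $\mathsf{AFL}$ generate exactly the r.e. languages without the empty word.*

PROOF. Enumerability is clear. Let $E=\{f=f'\mid f,f'\in\Gamma\}$, and consider the constraint $F_E(V)\le V$. Every $\lambda_N$ solves it.

Every satisfiable solution $\phi$ is safe. Indeed, $F_E^k(\phi)\le\phi$ for all $k$, and the graph of $F_E^k(\phi)$ consists of the first $k$ steps of the line followed by $G_\phi$. This graph is acyclic, so $\phi$ holds at its root. Taking $k$ larger than the lengths of all paths in a finite set of facts defining $\phi$, we see that $\phi$ holds on the line.

Now use the grammar of Theorem 6 with $c=0$ and $\eta=\top$. Replace its $\mathrm{Run}$ system by $\mathrm{Run}(V,J_a(I))\cup\{F_E(V)\le V\}$, with $V$ fresh. The proof goes through by Lemma 11, and all values used for accepted words are satisfiable. □

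*Propositional base logic.* For the base logic of Bayer and Johnson [1], variables add no generative power.

**Proposition 16** *Polymorphic grammars over propositional $\wedge,\vee$-formulae generate only context-free languages.*

PROOF. In a derivable instance, replace all propositional letters foreign to the grammar by one fixed letter. This preserves entailment. Only finitely many values remain up to equivalence, so a finite lexicon without variables suffices. Such grammars are context-free by [3, Theorem 9]. □

*Double layering.* In place of description variables, [3] proposes a second layer governed by unification. Recognition is then in NP: guess a cut-free derivation, and check its entailments and unifications. Since NP is properly contained in $\mathsf{LT}$, description variables are strictly stronger, even over acyclic structures. The concern in [3] about inefficiency is thus justified for every complete procedure, including those that do not depend on rule order.

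We have not treated feature terms with disjunction, for which the termination argument of Lemma 8 fails. Nor have we determined the least order of types at which the bounds of Theorem 6 are reached.

## 6 Conclusion

Description variables fit the subsumption-based Lambek calculus well. They have a simple complete semantics, and over acyclic feature structures iterated generalisation finds least solutions in any order. Their cost can be stated exactly. With inconsistent values admitted, the acyclic grammars capture time bounded by a tower of linear height. Allowing cycles, or forbidding inconsistent values, raises this to all recursively enumerable languages without the empty word.

## Appendix

### Proofs of the Lemmas of Section 4.2

**Proof of Lemma 9.** (a) As $E$ preserves length, $\phi\le\lambda_N\le\chi_{E,N}$. Let $d$ satisfy $F_E(\chi_{E,N})$. All paths over $\Gamma$ of length at most $N+1$ are defined at $d$. It suffices to show $d.upv=d.up'v$ whenever $p=p'$ is in $E$ and $|upv|\le N$. If $u$ is empty, this follows from $p\doteq p'$. If $u$ begins with $f$, it follows from $f{:}\chi_{E,N}$.

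(b) For $k\ge0$, identify $u,v\in\Gamma^*$ if either

- $u\equiv_E v$, or
- both have length at least $k$ and lead from the root of $\mathcal B$ to the same node.

Since $E$ preserves length, this is an equivalence relation, and it is preserved by appending letters. The quotient is a $\Gamma$-algebra $\mathcal D_k$ with root $[\varepsilon]$, and $\mathcal D_0$ is $\mathcal B$. In the case of $\mathsf{AFL}$, only words of equal length are identified, so $\mathcal D_k$ is acyclic.

As $\phi$ is safe and $\phi\le\xi$, the term $\xi$ holds at the root of $\mathcal D_0$. Suppose it holds at the root of $\mathcal D_k$. For each $f\in\Gamma$, the map $[u]\mapsto[fu]$ is a homomorphism from $\mathcal D_k$ to $\mathcal D_{k+1}$. So $f{:}\xi$ holds at the root of $\mathcal D_{k+1}$. The equations of $E$ hold there too. Hence $F_E(\xi)$ holds there, and so does $\xi$.

Write $\xi$ as a finite conjunction of facts. They hold in $\mathcal D_0$, so they are equations $u\doteq v$ over $\Gamma$. Choosing $k$ larger than all their lengths shows that each satisfies $u\equiv_E v$. Such equations hold at every node of a $\Gamma$-algebra obeying $E$. □

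**Proof of Lemma 10.** (a) Take $X=\chi_{E_c,N}$. By Lemma 9(a), only the last constraint needs checking. Let $d$ satisfy $\rho_c\ \&\ \chi_{E_c,N}$, and write $\equiv$ for $\equiv_{E_c}$.

For $m\ge1$, let $u_m$ be the binary numeral of $m$ without its leading $1$. If $m<2^{N-1}$, then $|u_m|\le N-2$, and we claim that $d.u_m\mathsf s=d.u_{m+1}$.

- If $u_m=1^k$, then $u_m\mathsf s\equiv\mathsf s0^k$ and $u_{m+1}=0^{k+1}$. Use $\mathsf s\doteq0$.
- If $u_m=u01^k$, then $u_m\mathsf s\equiv u0\mathsf s0^k\equiv u\square10^k\equiv\square u10^k=\square u_{m+1}$. Use $\square0\doteq0$ or $\square1\doteq1$.

The nodes $z_m=d.u_m\mathsf e$ exist for $m\le2^{N-1}$. For $m<2^{N-1}$ and every $f\in\Gamma$, the word $u_m\mathsf ef$ has length at most $N$, so

$$z_m.f=d.u_m\mathsf{s}\,\mathsf{e}=d.u_{m+1}\mathsf e=z_{m+1}.$$

Hence $z_1=d.\mathsf e$ satisfies $\lambda_{N'}$.

(b) Consider the $\Gamma$-algebra with nodes $(m,j)$ and $z_m$, for $m\ge1$ and $j\ge0$, in which

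$$(m,j).0=(2m,0),\qquad(m,j).1=(2m+1,0),$$

$$(m,j).\mathsf s=(m+1,0),\qquad(m,j).\mathsf e=z_m .$$

All other features in $\Gamma$, including $\square$, send $(m,j)$ to $(m,j+1)$. Every feature in $\Gamma$ sends $z_m$ to $z_{m+1}$.

Edges between pairs increase them lexicographically, and no edge leads from a $z$-node back to a pair. So the algebra is acyclic.

It obeys $E_c$. From $(m,j)$, both sides of the four kinds of equation lead respectively to

$$(2m+1,0),\qquad(2m+2,0),\qquad(4m+2b+b',0),\qquad z_{m+1}.$$

At $z_m$, all length-preserving equations hold.

By Lemma 9(b), the value of $X$ holds at $(1,0)$. So does $\rho_c$. Therefore $\phi'$ holds at $(1,0).\mathsf e=z_1$. The part of the algebra reachable from $z_1$ is the line, so $\phi'$ is safe. □

**Proof of Lemma 11.** (a) Take $Z=\chi_{E_M,m+2}$. Again only the last constraint needs checking. Let $d$ satisfy its left side. For $u\in\Delta^*$ with $|u|\le m$ we have

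$$u\beta\triangleleft\ \equiv_{E_M}\ u\square\triangleleft\ \equiv_{E_M}\ \square u\triangleleft .$$

With $\rho_M$, this gives $d.u\beta\triangleleft=d.u\triangleleft$. We can thus add blanks, follow the accepting computation using $E_T$, and remove the blanks:

$$d.q_0\mathsf o=d.q_0\tilde w\triangleleft=d.q_0\tilde w\beta^{m-|w|}\triangleleft=d.q_f\beta^m\triangleleft=d.q_f\triangleleft .$$

(b) Let $\sim$ be the congruence on $\Delta^*$ generated by $E_T$ and $\beta\triangleleft=\triangleleft$. Form a $\Gamma$-algebra with nodes $([u],j)$, where $[u]$ is a class of $\sim$ and $j\ge0$. A feature $a\in\Delta$ sends $([u],j)$ to $([ua],0)$. The other features in $\Gamma$ send it to $([u],j+1)$. This algebra obeys $E_M$, and $\rho_M$ holds at $d=([\varepsilon],0)$.

To see that it is acyclic, associate with $([u],j)$ three numbers: the number of markers $\triangleleft$ in $u$, the length of the longest marker-free suffix of $u$, and $j$. The first two are invariant under $\sim$, and the triple increases lexicographically along every edge.

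By Lemma 9(b), the value of $Z$ holds at $d$. For every prefix $u$ of $\tilde w$, add an $\mathsf o$-edge from $d.q_0u$ to $d.q_0\tilde w\triangleleft$. These edges run parallel to existing nonempty paths, so the algebra stays acyclic. Now $\iota_w$, and hence $\psi$, holds at $d.q_0$. The last constraint of $\mathrm{Run}$ gives $q_0\tilde w\triangleleft\sim q_f\triangleleft$.

We finish with Post's argument. A word $uqv\triangleleft$, with $u$ and $v$ over the tape alphabet, describes the configuration with tape $uv\beta\beta\ldots$, state $q$ and the head on cell $|u|+1$. A generating equation of $\sim$, applied in either direction, turns such a word into another. The new word describes the same configuration, its successor or a predecessor. Since $M$ is deterministic and has no move from $q_f$, the property of eventually reaching $q_f$ is invariant. It holds for $q_f\triangleleft$, so $M$ accepts $\tilde w$. □
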